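# Frozen Errors in In-Context Policy Improvement: A Cubic Lower Bound and a Sharp Law on Balanced Records

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen softmax Transformer can improve a policy by looping a temporal-difference update on one record and then acting greedily. If each loop errs by at most $\eta$, the guarantee of Anonymous (2027) contains a term larger than $4\eta H^3$, where $H=1/(1-\gamma)$. We show that uniform accuracy alone cannot give a smaller power of $H$. For $\gamma\ge0.99$, $\eta\le2/H^2$ and sufficiently sharp attention, rounding the exact update to fixed precision can trap the procedure on a four-state task, with loss at least $0.24\,\eta H^3$. On records that contain all state–action pairs equally often, we determine the worst-case amplification of small errors, up to a factor $1+O(H^{-1/2})$, at every attention sharpness $\beta\in(0,1]$. It is asymptotic to $2H^3$ for hard attention and to $\sqrt2\,H^{5/2}/(\beta\sqrt{1-\beta})$ for fixed $\beta<1$. Two extra ReLU units attain both constants. On these records, the score margin that secures contraction forces the cubic rate, and the most robust fixed sharpness for long horizons is $2/3$. The lower bounds use errors outside the affine family trained by Anonymous (2027). Under the margin, with small errors and inactive clipping, that family loses at most $\eta H$, and averaging iterates saves a factor $H$ for every evaluator.

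## 1 Introduction

An in-context learner applies one learned update many times, so a small error in that update can compound. Anonymous (2027), called *the source* below, studies this effect for a softmax Transformer trained to imitate a temporal-difference (TD) teacher. Each round resets a value memory, applies the frozen network $L$ times to a stored record, and takes a greedy step. For rewards in $[-1,1]$, its Theorem 4.1 bounds the suboptimality after $J$ rounds by

$$D_J\le 2H\gamma^J+2H^2\Big[H(1-\kappa)^L+\frac{\eta+b_m}{\kappa}\Big].\tag{1}$$

Here $\eta$ is the uniform distance between network and teacher, $b_m$ is a sampling error, and $\kappa<1/(2H)$ is the teacher's contraction margin. The coefficient of $\eta$ therefore exceeds $4H^3$. The only property of the trained network used in (1) is its uniform accuracy.

There is a good reason to suspect that the third power is an artifact. The classical worst case of approximate policy iteration is quadratic in $H$, and it stays quadratic when evaluation error is measured by the Bellman residual (Munos, 2003). If the learned iteration converges, its residual is $O(\eta)$ and one factor $H$ disappears. However, the learned iteration need not converge. We ask how much a fixed, non-convergent evaluator can lose, and how attention changes the answer.

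**Our contributions.** We prove three results.

**Rounding attains the cubic rate.** For $\gamma\ge0.99$, small $\eta$ and sharp attention, we give a four-state task satisfying the source's coverage, mixing and margin conditions. From a suitable initial policy, the exact teacher with rounded memory loses within a factor $17$ of the $\eta$-term in (1), in every round.

**A sharp law in the attention sharpness.** On balanced records, small errors are amplified in the worst case by a factor of order

$$\frac{H^3}{\beta\sqrt{1+H(1-\beta)}}.$$

We identify the leading term for all $\beta$. Although (1) suggests that sharper attention reduces amplification, attention far below the contraction margin is better by a factor of order $\sqrt H$. No score gap achieves an exponent below $5/2$.

**Ways to avoid the loss.** Under the margin and with clipping inactive, averaging the iterates or bounding the slope of the error removes a factor $H$. In exact arithmetic, the source's own parametric family has amplification at most $H$. Two evaluators with the same uniform error can thus differ by a factor of order $H^2$ in policy loss.

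## 2 Related work

Table 1 compares the closest results.

| Work | Error model | Amplification |
|---|---|---|
| Bertsekas & Tsitsiklis (1996) | One adversarial error per evaluation | $\Theta(H^2)$ |
| Munos (2003) | Bellman residual of each evaluation | $O(H^2)$ |
| Lesner & Scherrer (2015) | One error per round of modified policy iteration | $\Theta(H^2)$ for stationary policies |
| Anonymous (2027) | Frozen error in every loop; score margin | At most $2H^2/\kappa$ |
| This work | Rounding in every loop; sharp attention | $\Theta(H^3)$ |
| This work | Frozen error in every loop; balanced record, fixed $\beta<1$ | $\sim\sqrt2\,H^{5/2}/(\beta\sqrt{1-\beta})$ |

*Table 1: Worst-case limiting policy loss per unit of error.*

**Error propagation.** Our tasks adapt the stay-or-move device of Bertsekas & Tsitsiklis (1996, Example 6.4); see also Scherrer & Lesner (2012). In that example an adversary supplies each round's evaluation error. Here a fixed scalar map must generate, from zero memory, an error much larger than its own size and with the right phase. Russo (2020) realizes the classical amplification through state aggregation. The preprint arXiv:2612.22753 traces the quadratic loss of fitted Q-iteration to drift between iterates and builds a costly cycle from a small error. In our setting the drift occurs inside each evaluation and is amplified again by the outer loop.

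**Rounding and relaxed iterations.** Oscillations sustained by rounding are classical in digital filters (Jackson, 1969). The $t^{-1/2}$ decay of residuals under relaxed iteration is due to Baillon & Bruck (1996), and Bravo et al. (2019) treat inexact iterations. Our residual upper bound is a discounted linear instance of that effect. The travelling front in our matching lower bound is a lattice analogue of McKean's (1970) piecewise-linear wave.

**In-context TD.** Wang et al. (2025) realize TD with linear attention. Xie et al. (2026) introduce softmax TD and prove convergence under a contraction condition.

## 3 Setup and algorithm

We use the source's model with $R_{\max}=1$. There are $n$ state–action pairs, and all norms are sup norms or the induced matrix norms.

A record in which every pair occurs defines frequencies $\hat\mu$ and an empirical MDP $(r,P)$. For a deterministic policy $\pi$, let $P^\pi$ be the transition matrix on pairs, and write $T^\pi Q=r+\gamma P^\pi Q$. The teacher with score gap $\tau$ is

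$$F^\pi(Q)=Q+W(T^\pi Q-Q),\qquad W_{xy}=\frac{e^{\tau\mathbf 1\{x=y\}}\hat\mu(y)}{\sum_z e^{\tau\mathbf 1\{x=z\}}\hat\mu(z)}.$$

To isolate operator error, we measure the gap $D(\pi)=\|V^\star-V^\pi\|$ in the empirical MDP. Every lower bound uses a deterministic task, for which the empirical and true MDPs coincide.

### 3.1 Frozen evaluators

An *$\eta$-accurate evaluator* is a fixed map $G$ of the policy-encoded record and the memory $Q\in[-H,H]^n$ that is within $\eta$ of the teacher on all inputs.

**Algorithm 1** (the source's deployment loop). Start from a policy $\pi_0$. In round $j$:

1. Set $Q_0=0$.
2. For $\ell<L$, let $Q_{\ell+1}$ be $G^{\pi_j}(Q_\ell)$ clipped to $[-H,H]^n$.
3. Let $\pi_{j+1}$ be greedy for $Q_L$, with a fixed tie rule.

We write $D_J=D(\pi_J)$. Two evaluators apply a single scalar function to each coordinate of the teacher's output.

- The *rounded teacher* rounds to a nearest multiple of $2\eta$.
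- The *two-unit evaluator* with slope $\lambda>0$ applies
$$\phi_\lambda(x)=x+\max\{-\eta,\min\{\eta,\lambda x\}\}.$$
It needs two more hidden units in the source's ReLU clipping block.

### 3.2 Assumptions

The following conditions are used separately. In the upper bounds, the reward range serves to keep clipping inactive.

**Assumption 3.1 (Balanced record).** All pairs occur equally often, and rewards lie in $[-1/4,1/4]$.

A covering trajectory can be balanced by keeping equally many visits to each pair. On a balanced record,

$$W=\beta I+(1-\beta)\frac{\mathbf 1\mathbf 1^\top}{n},\qquad \beta=\frac{e^\tau-1}{e^\tau-1+n}.$$

We call $\beta$ the *sharpness* and include hard attention as $\beta=1$.

**Assumption 3.2 (Record with a margin).** All pairs occur, rewards lie in $[-1/4,1/4]$, and $W_{xx}\ge(1+\gamma+\kappa)/2$ for all $x$, where $\kappa>0$.

The diagonal condition holds on the source's confidence event, by the proof of its Lemma B.13. On a balanced record with $n\ge2$, it forces $H(1-\beta)<1$.

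## 4 Main results

**Theorem 4.1 (Cubic loss on four states).** *Let $\gamma\ge0.99$, $0<\eta\le2/H^2$ and $e^\tau\ge2400H$. Let $G$ be the rounded teacher or the two-unit evaluator with slope $3/H$. For each parity there are a deterministic four-state, two-action MDP and an initial policy with the following property. On every record with $\min_x\hat\mu(x)\ge1/24$, for every $L\ge4$ of that parity and every $J$,*

$$D_J\ge0.24\,\eta H^3.$$

*Under uniform behavior, the task has stationary coverage $1/12$ and absolute mixing constants.*

A trajectory of length $O(\log(2/\delta))$ therefore yields such a record with probability $1-\delta$. The source's margin on this task is $\kappa=(1+11e^{-\tau})^{-1}-(1+\gamma)/2\ge0.495/H$, so the $\eta$-term of (1) is at most $4.05\,\eta H^3$. More data or more rounds cannot remove the loss.

To describe all sharpness levels, put

$$\rho=1-\frac\beta H,\qquad q=\frac{\beta\gamma}{\rho},\qquad X_t\sim\mathrm{Bin}(t,q),$$

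$$\Lambda=2\sum_{t\ge0}\rho^t\max_k\mathbb P(X_t=k),\qquad \Gamma=\frac{2H^3}{\beta\sqrt{1+2H(1-\beta)}}.$$

For given $\gamma,\beta,\eta$, define

$$\mathrm{Amp}=\frac1\eta\,\limsup_{L\to\infty}\ \sup\ \limsup_{J\to\infty}D_J.$$

The supremum ranges over finite state–action spaces, records satisfying Assumption 3.1, initial policies and $\eta$-accurate evaluators. Let $\mathrm{Amp}_2$ be the same quantity restricted to two-unit evaluators.

**Theorem 4.2 (Amplification on balanced records).** *There are absolute constants $H_0,c_0>0$ such that the following hold for $H\ge H_0$, $\beta\in(0,1]$ and $0<\eta\le H/(8\Gamma)$.*

1. *Under Assumption 3.1, every $\eta$-accurate evaluator satisfies*
$$D_J\le\tfrac12H\gamma^J+H^2\rho^L+\eta H^2(\Lambda+4/\beta).$$
2. *For every sufficiently large $L$, some such record, evaluator and initial policy give $D_J\ge\eta H^2(\Lambda-11/\beta)$ for all $J$. Hence $\mathrm{Amp}=H^2\Lambda\,(1+O(H^{-1/2}))$, uniformly in $\beta$.*
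3. *We have $c_0\Gamma\le\mathrm{Amp}_2\le\mathrm{Amp}\le2\Gamma$. If $H\to\infty$ and $H(1-\beta)$ tends to $0$ or to $\infty$, then $\mathrm{Amp}_2\sim\mathrm{Amp}\sim\Gamma$.*

Since gaps are at most $H/2$, this is the full nontrivial range of $\eta$ up to a constant. In particular, as $H\to\infty$,

$$\mathrm{Amp}\sim2H^3\quad(\beta=1),\qquad \mathrm{Amp}\sim\frac{\sqrt2\,H^{5/2}}{\beta\sqrt{1-\beta}}\quad(\beta<1\text{ fixed}).$$

The second constant is smallest at $\beta=2/3$, which corresponds to $e^\tau=2n+1$. Every score gap that satisfies the margin gives order $H^3$.

The hard instances in Theorem 4.2, including the slope $\lambda$, depend on $L$, and their records need not be trajectories. The proof also gives the same law for ordinary policy evaluation with step size $\beta$ and additive error $\eta$ per step.

**Proposition 4.3 (Avoiding the cubic term).** *Suppose Assumption 3.2 holds, $H\ge2$, and $G$ is $\eta$-accurate with $\eta\le\kappa H/4$. Then $\limsup_L\limsup_JD_J$ is at most:*

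1. *$6\eta H/\kappa$, if the greedy step uses the mean of $\lceil1/\kappa\rceil$ consecutive iterates starting at $Q_L$;*
2. *$4\eta H/\kappa$, if $G-F$ is Lipschitz in the memory with constant below $\kappa$;*
3. *$\eta H$, if $G$ belongs to the source's family $Q+W^A(c_rr+c_pQ+c_sP^\pi Q)$, where $W^A$ is the softmax matrix of learned scores $A$.*

Part 2 shows that the slope $3/H$ in Theorem 4.1 has the smallest possible order.

## 5 Proof outline

**The residual determines the loss.** Policy iteration amplifies the Bellman residual of the last iterate by $H^2$. Beyond that, the evaluation error costs only a factor $H$. An error made $t$ loops earlier has been spread along the policy's paths by a binomial kernel, and the residual differentiates this kernel. Summing over $t$ gives $\eta\Lambda$.

**Two rooms turn a residual into a policy cycle.** Changing rooms earns $c$, and waiting earns almost nothing. If the policy waits forever in one room, a one-step delay in the other room costs only $c/H$. A larger residual makes that delay look profitable. The rooms then exchange roles in every round, and the loss is about $cH$.

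**A scalar map sustains the residual.** With sharp attention, rounding cancels the discount on values of order $\eta H$ and preserves a period-two oscillation. Soft attention damps this oscillation, so we replace it by a travelling front. The map $\phi_\lambda$ pushes values away from zero, which adds mass to the front's slope at its median. Estimating the mean absolute deviation of this slope in two ways shows that the front is, infinitely often, nearly as steep as an adversary could make it.

## 6 A worked instance

Take the task of Appendix A.1 with $\gamma=0.99$, hard attention, odd $L\ge5$, and twelve fractional bits of memory. In units of $2^{-12}$, waiting earns $\pm25$ and changing rooms earns $1250\pm12.5$.

In the room where the policy waits, the stored values alternate between $\pm25$ and $0$, because $25-0.99\cdot25$ rounds to zero. In the other room, the last outputs before rounding are as follows.

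| Position | Change rooms | Wait |
|---|---|---|
| $+$ | $1262.5$ | $1274.38$ |
| $-$ | $1237.5$ | $1249.13$ |

Waiting wins at both positions, while the first room switches to leaving. In the original units, the optimal value exceeds $30$ and every returned policy has value below $0.32$. The operator error is about $1.2\times10^{-4}$.

## 7 Conclusion

For Algorithm 1 with sharp attention, the cubic term in (1) is the true worst-case cost of knowing only a uniform error bound. On balanced records, softer attention lowers the exponent to $5/2$ and no further. Averaging the iterates or controlling the slope of the error does better. We have not determined the worst case on unbalanced records below the margin.

## A Main results

This appendix proves the three results of Section 4. Appendix B supplies the lemmas and does not depend on this appendix.

### A.1 Proof of Theorem 4.1

**The task.** A state $(g,i)$ consists of a room $g\in\{0,1\}$ and a position $i\in\{+1,-1\}$. Put

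$$c=\eta H^2/4,\qquad w=2\eta\lfloor H/4\rfloor,\qquad h=2\eta\lceil H/50\rceil,\qquad \iota=(-1)^{L+1}.$$

Since $H\ge100$, we have $0.48\le w/(\eta H)\le0.5$ and $0.04\le h/(\eta H)\le0.06$. There are two actions.

- *Wait* earns $iw$ and leads to $(g,-i)$.
- *Go* earns $c+iw/2$ and leads to $(1-g,\iota)$.

All rewards lie in $[-1,1]$. The uniform-behavior chain does not depend on $\gamma$ or $\eta$. It is irreducible and has cycles of lengths two and three. Position $\iota$ has stationary mass $2/3$, so each pair has mass $1/6$ or $1/12$.

Let $\pi^g$ wait in room $g$ and go in the other room. Its value at $(g,-1)$ is negative, while always going earns at least $(c-w/2)H$. Hence $D(\pi^g)\ge0.24\,\eta H^3$. By symmetry, it suffices to show that one round maps $\pi=\pi^0$ to $\pi^1$.

**Attention leakage.** We have $1-W_{xx}\le24e^{-\tau}$, so $\|W-I\|\le1/(50H)$. Write the unclipped iteration as

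$$Q_{\ell+1}=T^\pi Q_\ell+\zeta_\ell+\xi_\ell,\qquad \zeta_\ell=(W-I)(T^\pi Q_\ell-Q_\ell),\qquad\|\xi_\ell\|\le\eta.$$

Let $\bar Q_\ell=(T^\pi)^\ell0$ and $\Delta_\ell=Q_\ell-\bar Q_\ell$. Then

$$T^\pi Q_\ell-Q_\ell=(\gamma P^\pi)^\ell r+(\gamma P^\pi-I)\Delta_\ell.$$

After two steps every path is waiting in room $0$. The first term is therefore at most $w$ in norm for $\ell\ge2$, and at most $c+w$ for $\ell\le1$. As long as $\|\Delta_\ell\|\le2\eta H$,

$$\|\zeta_\ell\|\le0.1\eta+\mathbf 1\{\ell\le1\}\,\eta H/200.$$

Since $\Delta_{\ell+1}=\gamma P^\pi\Delta_\ell+\zeta_\ell+\xi_\ell$, induction gives $\|\Delta_\ell\|\le1.11\,\eta H$ for all $\ell$. It also gives $\|\Delta_2\|\le\eta H/100+2.2\eta$. As $\|\bar Q_\ell\|\le2c+2w$, all iterates are bounded by $2$ and clipping never acts.

**A persistent oscillation.** Let $y_\ell(i)=Q_\ell((0,i),\text{Wait})$. We claim that for $\ell\ge2$ and both $i$,

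$$i\,y_\ell(i)\le h\quad(\ell\text{ even}),\qquad i\,y_\ell(i)\ge w-h\quad(\ell\text{ odd}).\tag{2}$$

For the base case, $|y_2(i)|\le w/H+\|\Delta_2\|\le0.037\,\eta H\le h$.

Now let $\ell\ge2$ be even with $y_\ell(-1)\ge-h$. The teacher output that determines $y_{\ell+1}(+1)$ is at least $w-h-0.1\eta$.

*Rounded teacher.* Both $w$ and $h$ are multiples of $2\eta$, so $y_{\ell+1}(+1)\ge w-h$. The next teacher output at position $-1$ is at least

$$-w+\gamma(w-h)-0.1\eta\ge-h-0.6\eta.$$

It rounds to at least $-h$.

*Two-unit evaluator.* Since $w-h-0.1\eta\ge\eta H/3$, the added term saturates and $y_{\ell+1}(+1)\ge w-h+0.9\eta$. The next teacher output at position $-1$ is at least

$$-w+\gamma(w-h+0.9\eta)-0.1\eta\ge-h+0.29\eta.$$

Hence $y_{\ell+2}(-1)\ge-h+0.29\eta-3h/H\ge-h$.

Reversing all signs treats $y_\ell(+1)\le h$. This proves (2).

**The greedy step.** By (2) and the choice of $\iota$,

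$$\gamma y_{L-2}(\iota)-y_{L-1}(\iota)\ge\gamma(w-h)-h\ge0.355\,\eta H.$$

Each of the last two loops differs from $T^\pi$ by at most $1.1\eta$. At state $(1,i)$, the estimate for Wait minus the estimate for Go is therefore at least

$$-\frac{c-iw/2}{H}+\gamma\big[\gamma y_{L-2}(\iota)-y_{L-1}(\iota)\big]-3.3\eta\ \ge\ 0.1\,\eta H-3.55\,\eta>0.$$

In room $0$, $\bar Q_L$ is at least $c-w/2$ for Go and at most $w$ for Wait. Since $c\ge25\eta H$ and $\|\Delta_L\|\le2\eta H$, Go wins there. The greedy policy is $\pi^1$. ∎

### A.2 Proof of Theorem 4.2

Note that $\Gamma/H^2\ge\sqrt H/\beta$. By Corollary B.5, taking $H_0$ large ensures

$$15/\beta\le\Lambda_-\le\Lambda,\qquad \Lambda+4/\beta\le2\Gamma/H^2,\tag{3}$$

where $\Lambda_-$ is the steepness of any outward front, as defined in Appendix B.2. The bound on $\eta$ then gives $\eta(\Lambda+4/\beta)\le1/(4H)$.

By Lemma B.2, clipping is inactive. Moreover, each greedy step agrees with the greedy step for the *relaxed iteration*

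$$U_0=0,\qquad U_{\ell+1}=(1-\beta)U_\ell+\beta T^\pi U_\ell+\xi_\ell,\qquad\|\xi_\ell\|\le\eta,\tag{4}$$

driven by the same errors.

**Part 1.** Substitute the two estimates of Lemma B.2 into Lemma B.1, and use $D_0\le H/2$.

**Long rooms.** Both lower bounds use two rooms with positions $i\in\{-L,\dots,L+2\}$.

- *Wait* moves from $(g,i)$ to $(g,i+1)$, cyclically, and earns $r_i$ with $|r_i|\le\eta/H$.
- *Go* earns $c$ and leads to $(1-g,\iota)$ for a fixed entry position $\iota$.

The record lists each transition once. The policies $\pi^0,\pi^1$ are as in Appendix A.1.

**Lemma A.1.** *Let $15/\beta\le\Lambda'\le\Lambda$ and $c=\eta H(\Lambda'-10/\beta)$. Then $c\le1/4$ and $D(\pi^g)\ge\eta H^2(\Lambda'-11/\beta)$. Suppose further that iteration (4) for $\pi^g$ and a front $(u_\ell,\nu_\ell)$ satisfy*

$$|U_\ell((g,\iota),\mathrm{Wait})-\eta u_\ell(\iota)|\le\eta\quad(\ell\le L),\qquad 2\nu_L(\iota-2)\ge\Lambda'-\frac1{2\beta}.$$

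*If $L\ge L_0(\gamma,\beta,\eta)$, then $\pi^{1-g}$ is strictly greedy for $U_L$.*

*Proof.* The bound on $c$ follows from $\eta\Lambda\le1/(4H)$. Always going earns $cH$, and waiting forever earns at most $\eta$. This gives the gap.

In room $1-g$, let $Y_\ell$ be the value of any Go pair and $Z_\ell$ the value of any Wait pair. Set

$$\tilde Y_\ell=\max|Y_\ell-c-\eta u_\ell(\iota-1)|,\qquad \tilde Z_\ell=\max|Z_\ell-\gamma c-\eta u_\ell(\iota-2)|,$$

with maxima over positions. The successor of a Go pair is the Wait pair at $(g,\iota)$. The successor of a Wait pair is a Go pair of room $1-g$. Subtracting the front recursion from (4) gives

$$\tilde Y_{\ell+1}\le(1-\beta)\tilde Y_\ell+3\eta,\qquad \tilde Z_{\ell+1}\le(1-\beta)\tilde Z_\ell+\beta\tilde Y_\ell+3\eta.$$

Thus $\tilde Y_L\le3\eta/\beta+o(1)$ and $\tilde Z_L\le6\eta/\beta+o(1)$ as $L\to\infty$, uniformly over these tasks. At every state of room $1-g$,

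$$Z_L-Y_L\ge-\frac cH+2\eta\nu_L(\iota-2)-\frac{9\eta}\beta-o(1)\ge\frac{\eta}{2\beta}-o(1)>0.$$

In room $g$, the true advantage of Go is at least $c-2\eta\ge5\eta H/\beta-2\eta$. By Lemma B.2, each estimate errs by at most $\eta H/\beta+o(1)$. So Go wins there. ∎

We will add absorbing states whose two actions are identical. At those states $\pi_0$ takes the action selected by the tie rule, and that choice never changes.

**Part 2.** For $t<L$, let $f_{L-t}$ be a mode of $X_t$. By (5),

$$2\nu_L(0)=2\sum_{t<L}\rho^t\max_k\mathbb P(X_t=k)\longrightarrow\Lambda.$$

Take $\iota=2$, $r_i=0$ and $\Lambda'=\Lambda$. When $\pi^g$ is evaluated, let $\xi_\ell$ equal $\eta\sigma_{\ell+1}(i)$ at the Wait pair of $(g,i)$ and zero elsewhere. By induction, $U_\ell$ equals $\eta u_\ell(i)$ at that pair whenever $i+\ell\le L+2$. So Lemma A.1 applies for all large $L$.

It remains to produce these errors with a frozen map. Add two absorbing states with rewards $0$ and $1/4$. Their estimates differ by $H(1-\rho^\ell)/4$ after $\ell$ loops, so the memories $Q_0,\dots,Q_{L-1}$ are distinct. For each of the two policies, define $G^\pi(Q_\ell)=F^\pi(Q_\ell)+\xi_\ell$ on this record, and let $G=F$ on all other inputs. Algorithm 1 started at $\pi^0$ then alternates between $\pi^0$ and $\pi^1$.

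The relative error between parts 1 and 2 is $O(1/(\beta\Lambda))$, which is $O(H^{-1/2})$ by Corollary B.5.

**Part 3.** We construct a front that $\phi_\lambda$ sustains by itself. Let $\chi(i)=1$ for $i\le0$ and $\chi(i)=-\vartheta$ for $i>0$. With $M$ as in Appendix B.2, set

$$\psi_0=0,\qquad \psi_{\ell+1}=M\psi_\ell+\beta\chi.$$

For $\ell\ge1$, each $\psi_\ell(i)$ has the form $a-\vartheta a'$ with $a,a'\ge0$ not both zero. Fix $\vartheta\in(0,1)$ so that none of these countably many numbers vanishes. Each $\psi_\ell$ is nonincreasing and bounded by $H$.

Define $\sigma_{\ell+1}(i)$ to be the sign of $Mu_\ell(i)$, or the sign of $\psi_{\ell+1}(i)$ when $Mu_\ell(i)=0$. By induction, $\sigma_{\ell+1}$ is nonincreasing and takes both signs. This defines an outward front with $f_1=0$. Each later $f_{\ell+1}$ is a median of $M\nu_\ell$, so $\nu_\ell$ is supported in $[1-\ell,0]$.

Take $\Lambda'=\Lambda_-$. For infinitely many $L$, we have $2\max\nu_L\ge\Lambda'-1/(2\beta)$. Fix such an $L\ge L_0$, and choose $\iota\le2$ so that $\iota-2$ maximizes $\nu_L$.

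Let $r_i=w\chi(i)$ with $0<w\le\eta/H$. For small $w$, each of the finitely many numbers

$$\eta Mu_\ell(i)+w\psi_{\ell+1}(i),\qquad \ell<L,\quad -L\le i\le L+2,$$

is nonzero and has sign $\sigma_{\ell+1}(i)$. Choose $\lambda$ so large that the added term of $\phi_\lambda$ saturates at all of them.

Now run (4) with the errors produced by $\phi_\lambda$. By induction, the Wait pair at $(g,i)$ has value $\eta u_\ell(i)+w\psi_\ell(i)$ whenever $i+\ell\le L+2$. Since $|w\psi_\ell|\le\eta$, Lemma A.1 applies.

The softmax teacher also adds $(1-\beta)$ times the mean TD error before $\phi_\lambda$ acts. To control this term, add $p$ absorbing states with zero reward, keeping $\beta$ fixed. As $p\to\infty$, the rooms' share of the mean vanishes. Continuity of $\phi_\lambda$ and induction on $\ell\le L$ show that the added states' values and the mean TD error tend to zero. The room values therefore tend to those of the relaxed iteration, and the strict preferences persist for large $p$.

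Hence $\mathrm{Amp}_2\ge H^2(\Lambda_--11/\beta)$. Together with part 1, (3) and Corollary B.5, this proves part 3. ∎

### A.3 Proof of Proposition 4.3

Assumption 3.2 gives $\|I-W\|\le1-\gamma-\kappa$. Hence $\kappa\le1/H$, $\|W^{-1}\|\le1/\gamma$, and the teacher is a $(1-\kappa)$-contraction. The unclipped iterates satisfy

$$\|Q_\ell-Q^\pi\|\le E_\ell:=(1-\kappa)^\ell H/4+\eta/\kappa\le H/2,$$

so clipping never acts. With $\xi_\ell=G^\pi(Q_\ell)-F^\pi(Q_\ell)$,

$$W(T^\pi Q_\ell-Q_\ell)=Q_{\ell+1}-Q_\ell-\xi_\ell.$$

*Part 1.* Average this identity over $\lceil1/\kappa\rceil$ loops. The mean iterate has error at most $E_L$ and residual at most $(2\kappa E_L+\eta)/\gamma$. As $L\to\infty$, Lemma B.1 gives the bound $3\eta H/\kappa+3\eta H^2\le6\eta H/\kappa$.

*Part 2.* Here $G^\pi$ is a contraction, so $Q_{L+1}-Q_L\to0$ and the limiting residual is at most $\eta/\gamma$. Lemma B.1 gives $3\eta H/\kappa+\eta H^2\le4\eta H/\kappa$.

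*Part 3.* Test accuracy on one transition between distinct pairs, with reward $\pm1$ and memory entries $\pm H$. This gives

$$|c_r-1|+H|c_p+1|+H|c_s-\gamma|\le\eta\le1/4.$$

The map $G^\pi-F^\pi$ is affine and bounded by $\eta$ on $[-H,H]^n$. Its Lipschitz constant is thus at most $\eta/H<\kappa$, and the iterates converge to

$$\frac{c_r}{|c_p|}(I-\gamma'P^\pi)^{-1}r,\qquad \gamma'=\frac{c_s}{|c_p|},\qquad|\gamma'-\gamma|\le\frac{4\eta}{3H}.$$

This limit is a positive multiple of the action-value function at discount $\gamma'\in(0,1)$. By Lemma B.1, the limiting gap at discount $\gamma'$ is zero. Since $1/(1-\gamma')\le3H/2$, every policy's values at the two discounts differ by at most $\frac14\cdot\frac{4\eta}{3H}\cdot\frac{3H^2}{2}=\eta H/2$. The limiting gap at discount $\gamma$ is therefore at most $\eta H$. ∎

## B Supporting results

### B.1 Residuals and greedy steps

The first lemma is a variant of the standard policy-iteration estimate that keeps error and residual separate (compare Munos, 2003).

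**Lemma B.1.** *Suppose that each $\pi_{j+1}$ is greedy for a vector $U$ with $\|U-Q^{\pi_j}\|\le E$ and $\|U-T^{\pi_j}U\|\le\delta$. Then*

$$D_J\le\gamma^JD_0+3HE+\gamma H^2\delta.$$

*Proof.* Write $\pi=\pi_j$ and $\pi'=\pi_{j+1}$, and let $P'$ be the state transition matrix of $\pi'$. Put $\Delta=U-Q^\pi$ and $\Delta_\pi(s)=\Delta(s,\pi(s))$. The residual bound says that $\|\Delta-\gamma P\Delta_\pi\|\le\delta$. Greediness gives

$$Q^\pi(s,\pi'(s))-V^\pi(s)\ge\Delta_\pi(s)-\Delta(s,\pi'(s))\ge[(I-\gamma P')\Delta_\pi](s)-\delta.$$

Multiplying by the nonnegative matrix $(I-\gamma P')^{-1}$ yields $V^{\pi'}-V^\pi\ge-E-H\delta$. Therefore

$$V^{\pi'}(s)\ge Q^\pi(s,\pi'(s))-\gamma(E+H\delta)\ge\max_aQ^\pi(s,a)-3E-\gamma H\delta.$$

Finally, $\max_aQ^\pi(s,a)\ge V^\star(s)-\gamma D_j$. Summing the resulting recursion proves the claim. ∎

**Lemma B.2.** *If $\|r\|\le1/4$, iteration (4) satisfies*

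$$\|U_\ell-Q^\pi\|\le\rho^\ell H/4+\eta H/\beta,\qquad \|U_\ell-T^\pi U_\ell\|\le\rho^\ell/4+\eta(\Lambda+1/\beta).$$

*Suppose also that Assumption 3.1 holds and $\eta(\Lambda+2/\beta)\le1/2$. Then the sequence $Q_0=0$, $Q_{\ell+1}=F^\pi(Q_\ell)+\xi_\ell$ stays in $[-H,H]^n$, and each $Q_\ell-U_\ell$ is a constant vector.*

*Proof.* Let $N=(1-\beta)I+\beta\gamma P^\pi$. Then

$$U_\ell-Q^\pi=-N^\ell Q^\pi+\sum_{t<\ell}N^t\xi_{\ell-1-t},\qquad N^t=\rho^t\sum_k\mathbb P(X_t=k)(P^\pi)^k.$$

This gives the first estimate. Binomial laws are unimodal, so their successive differences have total absolute size $2\max_k\mathbb P(X_t=k)$. Writing $I-\gamma P^\pi=(1-\gamma)I+\gamma(I-P^\pi)$, we obtain

$$\|(I-\gamma P^\pi)N^t\|\le\rho^t\big[1/H+2\max_k\mathbb P(X_t=k)\big].$$

Since $(I-\gamma P^\pi)Q^\pi=r$, summing gives the second estimate.

Substitution in the balanced teacher shows that $Q_\ell=U_\ell+\omega_\ell\mathbf 1$, where $\omega_0=0$ and

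$$\omega_{\ell+1}=\gamma\omega_\ell+\frac{1-\beta}{n}\mathbf 1^\top(T^\pi U_\ell-U_\ell).$$

Thus $|\omega_\ell|\le H/4+\eta H(\Lambda+1/\beta)$. Directly from (4), $\|U_\ell\|\le H/4+\eta H/\beta$. The sum of these bounds is at most $H$. ∎

For the rest of this appendix, put $K=H/\beta=1/(1-\rho)$ and $v=q(1-q)$.

**Lemma B.3.** $\Lambda\le2+2K/\sqrt{1+2Kv}$.

*Proof.* Since $|1-q+qe^{\mathrm i\theta}|^2=1-2v(1-\cos\theta)$, Fourier inversion gives

$$\max_k\mathbb P(X_t=k)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-tv(1-\cos\theta)}\,d\theta.$$

Use $\rho\le e^{-1/K}$ and $\sum_{t\ge1}e^{-tx}\le1/x$. Then

$$\frac\Lambda2\le1+\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\theta}{1/K+v(1-\cos\theta)}=1+\frac K{\sqrt{1+2Kv}}.\qquad∎$$

### B.2 Steepness of outward fronts

For a function $u$ on $\mathbb Z$, let $(Mu)(i)=(1-\beta)u(i)+\beta\gamma u(i+1)$. Given integers $f_1,f_2,\dots$, let $\sigma_\ell(i)=1$ for $i\le f_\ell$ and $\sigma_\ell(i)=-1$ otherwise. The associated *front* is

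$$u_0=0,\qquad u_{\ell+1}=Mu_\ell+\sigma_{\ell+1},\qquad \nu_\ell(i)=\tfrac12\big[u_\ell(i)-u_\ell(i+1)\big].$$

Each $\nu_\ell$ is a finitely supported positive measure, and

$$\nu_{\ell+1}=M\nu_\ell+\delta_{f_{\ell+1}},\qquad \nu_\ell=\sum_{t<\ell}\rho^t\,\mathrm{Law}(f_{\ell-t}-X_t).\tag{5}$$

Call the front *outward* if $\sigma_{\ell+1}(i)\,Mu_\ell(i)\ge0$ for all $\ell$ and $i$. The number $Mu_\ell(i)$ is the mass of $M\nu_\ell$ on $[i,\infty)$ minus its mass on $(-\infty,i)$. For an outward front, $f_{\ell+1}$ is therefore a median of $M\nu_\ell$.

Define the *steepness* by $\Lambda_-=2\limsup_\ell\max\nu_\ell$. Equation (5) shows that $\Lambda_-\le\Lambda$.

**Lemma B.4.** *Every outward front satisfies*

$$\Lambda_-\ge\frac{2K}{1+2K(1-\beta)}.$$

*Moreover, $\Lambda_-\ge(1-o(1))\sqrt{2K/v}$ as $Kv\to\infty$, uniformly over parameters and outward fronts.*

*Proof.* For a finite measure $\nu$, let $d(\nu)=\min_y\int|x-y|\,d\nu(x)$. The minimum is attained at every median. Adding an atom at a median leaves $d$ unchanged, so $d(\nu_{\ell+1})=d(M\nu_\ell)$.

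*First bound.* Let $y$ be an integer median of $\nu_\ell$. Then

$$\int\big(|x-y+1|-|x-y|\big)\,d\nu_\ell=\nu_\ell([y,\infty))-\nu_\ell((-\infty,y))\le2\nu_\ell(y).$$

Testing $M\nu_\ell$ at $y-1$ gives $d(\nu_{\ell+1})\le\rho\,d(\nu_\ell)+2(1-\beta)\max\nu_\ell$. Hence $\limsup d(\nu_\ell)\le K(1-\beta)\Lambda_-$.

On the other hand, all mass away from $y$ lies at distance at least one from it, and the total mass tends to $K$. Thus $K-\Lambda_-/2\le K(1-\beta)\Lambda_-$, which is the first bound.

*Second bound.* Let $\nu^\circ$ denote $\nu$ convolved with the uniform law on $[-1/2,1/2]$. Put $A(y)=\int|x-y|\,d\nu_\ell^\circ$. Its derivative is Lipschitz with constant $2\max\nu_\ell$. Taylor's inequality gives

$$\int|x-(y-q)|\,d(M\nu_\ell)^\circ=\rho\big[(1-q)A(y-q)+qA(y+1-q)\big]\le\rho\big[A(y)+v\max\nu_\ell\big].$$

The measure $(M\nu_\ell)^\circ$ has a median within $1/2$ of $f_{\ell+1}$. At that point, the smoothed new atom contributes at most $1/2$. Consequently,

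$$d(\nu_{\ell+1}^\circ)\le\rho\,d(\nu_\ell^\circ)+v\max\nu_\ell+\tfrac12,\qquad \limsup_\ell d(\nu_\ell^\circ)\le\frac K2(v\Lambda_-+1).\tag{6}$$

Jensen's inequality, superadditivity of $d$ and (5) give a lower bound that does not depend on the positions $f_\ell$:

$$d(\nu_\ell^\circ)\ge d(\nu_\ell)\ge\sum_{t<\ell}\rho^t\min_y\mathbb E|X_t-y|.$$

As $tv\to\infty$, the standardized $X_t$ converges in law to a standard normal. Its variance is one, so the convergence also holds in the 1-Wasserstein distance. Hence $\min_y\mathbb E|X_t-y|\sim\sqrt{2tv/\pi}$.

If $Kv\to\infty$, then $K\to\infty$, and this estimate holds uniformly over $t\ge\epsilon K$ for each fixed $\epsilon>0$. Taking a Riemann sum and then letting $\epsilon\to0$ yields

$$\liminf_\ell d(\nu_\ell^\circ)\ge(1-o(1))\sqrt{\frac{2v}\pi}\,K^{3/2}\int_0^\infty e^{-x}\sqrt x\,dx=(1-o(1))\,K\sqrt{Kv/2}.$$

Comparison with (6) proves the second bound. ∎

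**Corollary B.5.** *There is an absolute $c_1>0$ such that, for all sufficiently large $H$, all $\beta\in(0,1]$ and every outward front,*

$$c_1\Gamma/H^2\le\Lambda_-\le\Lambda\le2+\gamma^{-1/2}\,\Gamma/H^2.$$

*If $H\to\infty$ and $H(1-\beta)$ tends to $0$ or to $\infty$, then $\Lambda_-\sim\Lambda\sim\Gamma/H^2$.*

*Proof.* Let $z=H(1-\beta)$. Then $\Gamma/H^2=2K/\sqrt{1+2z}$ and $Kv=z\gamma/\rho^2\in[\gamma z,z/\gamma]$. The upper bound follows from Lemma B.3.

For $z$ above a large absolute constant $z_0$, the second part of Lemma B.4 gives the lower bound. It also gives the asymptotic equivalence as $z\to\infty$.

For $z\le z_0$ and $H\ge2z_0$, we have $\beta\ge1/2$. The first part of Lemma B.4 then gives $\Lambda_-\ge2K/(1+4z)$. This proves the remaining lower bound and the equivalence as $z\to0$. ∎
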